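# Connected and Disconnected Sets of Full Conditional Measures for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the null events of a Bayesian network can be removed continuously. Given a full conditional measure that satisfies the independences of the network, is there a path to a positive measure along which they all hold? We consider finite, logically independent variables and networks without deterministic nodes. The answer is yes for full independence, and for Hammond's h-independence when only an enhanced basis is imposed. When every D-separation is imposed as an h-independence, the answer depends on the graph. If the moral graph of each ancestral set has at most two maximal cliques, the measures form a contractible set. For every other graph, the set is disconnected for suitable variables with at most 16 values. With more values, it has any given finite simplicial complex as a retract up to homotopy.

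Keywords: Bayesian networks, full conditional measures, null events, h-independence, connectedness.

## 1 Introduction

A *full conditional measure* specifies probabilities conditional on every nonempty event, including events of probability zero [6]. Cozman and Seidenfeld [5] study Bayesian networks built on such measures, using Hammond's *h-independence* [8] and a stronger concept, *full independence*. Both concepts fail contraction, so the judgements that generate a graph need not imply its D-separations. One may keep only those judgements, or one may impose the D-separations as well. In either case the local tables usually fail to determine the joint measure [4, 5], and a network specifies a set of measures.

We wish to know whether this set is connected. Null events are often viewed as idealizations of rare events, and the strictest version of this view asks that a measure be a limit of positive measures with the same independences. McLennan showed that all full conditional measures on a finite space form a ball [14], and that so do the limits arising from independent randomization in a game [15]. However, h-independent variables need not arise as such limits [1, 2, 8, 9]. This already happens for two variables. A weaker version of the view is still available: perhaps any measure can be *deformed* into a positive one, through small revisions that never violate an independence. If so, no null event is ever locked in place. This question does not seem to have been asked.

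The goal of this paper is to answer it for every graph, with finite, logically independent variables and no deterministic nodes. Call a graph *narrow* if the moral graph of each of its ancestral sets has at most two maximal cliques. Three isolated nodes and the chain of four nodes are not narrow. Table 1 summarizes the results.

| Statements imposed | H-independence | Full independence |
|---|---|---|
| Enhanced basis, any graph | contractible | path-connected |
| All D-separations, narrow graph | contractible | path-connected |
| All D-separations, any other graph | disconnected for suitable ranges | path-connected |

Table 1: The set of joint full conditional measures of a network.

Some related ideas come from combinatorics. Kraft, Pratt and Seidenberg [10] obtained non-additive orders by breaking the ties of an additive one, and we use the same device. Liu [12] built disconnected flip graphs from local configurations that block one another, and our counterexample follows that general idea. For binary variables with one null value each, the mutually h-independent measures with one state per layer are comparative probability orders, and Maclagan [13] asked whether these orders are connected by flips. Her question lets the number of variables grow, while we fix the graph.

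Sections 2 and 3 collect definitions and tools. Section 4 proves the positive results, and Section 5 the negative ones.

## 2 Full conditional measures

Let $\Omega$ be finite. A full conditional measure gives a probability measure $P(\cdot|B)$ concentrated on $B$ for every nonempty $B$, with $P(A|C)=P(A|B)P(B|C)$ whenever $A\subseteq B\subseteq C$. Equivalently, $\Omega$ is partitioned into layers $L_0,L_1,\dots$, each state has a positive weight, and $P(\cdot|B)$ is proportional to the weights on the first layer that meets $B$ [5, Section 2]. The index of that layer is the *layer level* $\circ(B)$, and $\circ(A|B)=\circ(A\cap B)-\circ(B)$. From now on we simply say "measure". A measure is *positive* if it has one layer.

The *log odds* of two states are
$$\ell(a,b)=\log\frac{P(a|\{a,b\})}{P(b|\{a,b\})}\in[-\infty,\infty].$$
We write $a\gg b$ if $\ell(a,b)=\infty$, that is, if $a$ lies in an earlier layer than $b$. Measures are topologized by convergence of all conditional probabilities. Since $P(a|B)=1/\sum_{b\in B}e^{\ell(b,a)}$ for $a\in B$, the log odds determine the measure and give the same topology.

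A list of elements of $[-\infty,\infty]$ is *balanced* if its terms are finite and sum to zero, or if it contains both $\infty$ and $-\infty$. The log odds around any closed walk of states are balanced, because a walk that moves to a later layer must also move to an earlier one.

A set is *contractible* if it is nonempty and can be continuously shrunk within itself to a point.

**Lemma 1** *Prescribe the log odds, antisymmetrically, on some pairs of states. If the values around every closed walk of prescribed pairs are balanced, then the measures that meet the prescriptions form a contractible set.*

Proof. The finite prescriptions connect the states into clusters. Choose a representative $a^*$ in each cluster. The sum $\lambda(a)$ along a walk of finite steps from $a$ to $a^*$ does not depend on the walk. The measures that meet the finite prescriptions are those with
$$\ell(a,b)=\lambda(a)+\ell(a^*,b^*)-\lambda(b),$$
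where the measure on the representatives is arbitrary. We may therefore assume that every prescription has the form $a\gg b$. This relation is acyclic, so a linear extension of it gives a solution.

Let $N$ be the number of states. Put $\phi(t)=t/(1-t)$ for $0\le t<1$, and $\phi(t)=\infty$ for $t\ge1$. Given $u\in\mathbb R^\Omega$, list the states by decreasing $u$. Let $G(u)$ be the measure in which consecutive states $a,b$ have log odds $\phi(u(a)-u(b))$.

Conversely, given $P$, list the states so that consecutive log odds are nonnegative. Let $F(P)$ be the vector with minimum zero whose consecutive gaps are the preimages in $[0,1]$ of these log odds under $\phi$. Both maps are continuous on each of the finitely many closed sets where a given listing is valid, and the definitions agree on overlaps. Thus they are continuous, and $G(F(P))=P$.

If $a\gg b$ under $P$, some gap of $F(P)$ between $a$ and $b$ equals one. So if $P$ is a solution, then $G(sF(P))$ is a solution for $1\le s\le N$. Moreover, $NF(P)$ lies in the convex set
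$$\{u:\ u(a)-u(b)\ge N\text{ for every prescribed }a\gg b\}.$$
The map $G$ sends this set to solutions, since one of the gaps between $a$ and $b$ must exceed one. To contract the solution set, increase $s$ from $1$ to $N$ and then move linearly to a fixed point of the convex set. $\square$

We also use the following form of Smale's mapping theorem [16]. It follows by applying that theorem and Whitehead's theorem to each component, as compact semialgebraic sets can be triangulated [3].

**Lemma 2** *A continuous semialgebraic map between compact semialgebraic sets is a homotopy equivalence if the preimage of every point is contractible.*

Whenever we apply this lemma, the sets are given by closed polynomial conditions on conditional probabilities, and the maps are coordinate projections. Here $[-\infty,\infty]$ is identified with $[0,1]$ through $x\mapsto e^x/(1+e^x)$.

## 3 Independence and Bayesian networks

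Throughout, $X_1,\dots,X_n$ are variables with finite ranges, and $\Omega$ is the product of these ranges. Let $S,T,C$ be disjoint sets of variables, with values $s,t,c$.

**Definition 1** *$S$ is* h-irrelevant *to $T$ given $C$ if*
$$P(B|\{c\}\cap A\cap D)=P(B|\{c\}\cap D)$$
*for all $c$, all nonempty events $A$ defined by $S$, and all events $B$ and $D\ne\emptyset$ defined by $T$. The sets are* h-independent *given $C$ if this holds in both directions. They are* fully independent *given $C$ if, in addition, $\circ(s,t|c)=\circ(s|c)+\circ(t|c)$ for all $s,t,c$.*

Both concepts of independence satisfy symmetry, decomposition and weak union [5, Theorems 1 and 2]. For positive measures they reduce to stochastic independence.

**Lemma 3** *Compute log odds in the marginal on $S\cup T\cup C$. Then $S$ is h-irrelevant to $T$ given $C$ iff $\ell((s,t,c),(s,t',c))$ never depends on $s$. The common value is the log odds of $t$ and $t'$ given $c$.*

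Proof. For necessity, take $A=\{s\}$ and $D=\{t,t'\}$. Conversely, log odds determine measures, so $P(B|\{s,c\}\cap D)$ does not depend on $s$. Averaging over $s$ gives the equality in Definition 1. $\square$

Let $\mathcal G$ be a directed acyclic graph on the variables, listed so that parents precede children. Denote the parents of $X_i$ by $U_i$. The *enhanced basis* states that each $X_i$ is independent of its other predecessors given $U_i$ [7]. The *table* of $X_i$ consists of the full conditional measures of $X_i$ given each value $u_i$.

**Definition 2** *$\mathcal B_h$ is the set of measures that satisfy the enhanced basis under h-independence, and $\mathcal S_h$ is the set of measures under which every D-separation of $\mathcal G$ is an h-independence. The sets $\mathcal B_f$ and $\mathcal S_f$ are defined likewise with full independence.*

The "full bases" of Cozman and Seidenfeld add instances of contraction to an enhanced basis in order to guarantee membership in $\mathcal S_f$ or $\mathcal S_h$ [5, Theorem 4 and Appendix B].

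A set $A$ of nodes is *ancestral* if it contains the parents of its members. Its *moral graph* joins two nodes if one is a parent of the other, or if they have a common child in $A$. A *sink* of $A$ is a member with no child in $A$. A *cut* of $A$ is a partition $(S,T,C)$ with no moral edge between $S$ and $T$. The D-separations are exactly the triples obtained from cuts of ancestral sets by shrinking $S$ and $T$ [11]. By decomposition, it suffices to impose the cuts.

**Definition 3** *$\mathcal G$ is* narrow *if the moral graph of every ancestral set has at most two maximal cliques.*

If the maximal cliques are $S\cup C$ and $T\cup C$, with intersection $C$, then every other cut follows from $(S,T,C)$ by symmetry and weak union.

**Example 1** Among graphs with at most three nodes, only three isolated nodes fail to be narrow. The graphs in Examples 6 and 7 of [5] are narrow, although their bases do not imply all their D-separations. A root with three children and no other edges is not narrow, and neither is a chain of four nodes.

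## 4 Connected sets of measures

### 4.1 H-independence

Both results of this subsection come from one extension property. Let $(S,T,C)$ partition a set $A$ of variables, where $S$ and $C$ may be empty. For each $c$, fix measures $O_c$ for $S$ and $Q_c$ for $T$. Consider a measure on $A$, or on $A$ with one variable of $S\cup T$ removed. Say that it *fits* if the remaining parts of $S$ and $T$ are h-independent given $C$, and their measures given $c$ are the corresponding marginals of $O_c$ and $Q_c$.

**Proposition 1** *Let $V\in T$, and let $P^V$ be a measure on $A\setminus V$ that fits.*

*(a) The measures on $A$ that fit and have marginal $P^V$ form a contractible set.*

*(b) Let $W\in S$, and let $P^W$ be a measure on $A\setminus W$ that fits and agrees with $P^V$ on $A\setminus\{V,W\}$. The measures on $A$ that fit and have both marginals form a contractible set.*

Proof. We first express the conditions as prescriptions on pairs. A *line* is a set of states obtained by fixing $(s,c)$ or $(t,c)$. By Lemma 3, a measure fits iff its log odds along each line are those of $Q_c$ or $O_c$.

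For such a measure, let $q(a)$ be the probability of the value of $V$ in state $a$, given the other variables. It is determined by $Q_c$ and does not depend on $s$. For each value of $(T\setminus V)\cup C$, select one value of $V$ with $q>0$. Let the *region* $E^V$ consist of the states in which $V$ has its selected value. A measure that fits has marginal $P^V$ iff
$$\ell(a,b)=\ell^V(a,b)+\log q(a)-\log q(b)\qquad(a,b\in E^V),\tag{1}$$
where $\ell^V$ denotes the log odds under $P^V$ after $V$ is dropped.

The right side of (1) defines a measure on $E^V$. It agrees with the prescriptions on lines because $P^V$ fits. In case (b), define $E^W$ and its measure in the same way. The two measures agree on $E^V\cap E^W$, where both are the common marginal corrected by the conditional probabilities of $V$ and $W$. In case (a), put $E^W=\emptyset$.

We now check the hypothesis of Lemma 1. An unbalanced closed walk, reversed if necessary, has no step equal to $-\infty$ and has nonzero total. So take a closed walk with no such step. Two operations preserve this property and the total. We may merge consecutive steps in one line or one region. We may also interchange a line step that changes $s$ with an adjacent line step that changes $t$.

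If all steps are line steps, these operations collapse the walk, so its total is zero. Otherwise, each maximal run of line steps goes from some $(s,t,c)$ to some $(s',t',c)$, both in $E^V\cup E^W$. Reduce the run to two steps. If it starts in $E^V$, pass through $(s',t,c)$. This state is in $E^V$, and it is also in $E^W$ if the endpoint is. If the run starts in $E^W$, pass through $(s,t',c)$ instead.

Every step now lies in a region. Merge consecutive steps in the same region. The walk changes region only at states of $E^V\cap E^W$, where the two measures agree. Hence it becomes a closed walk under a single measure, and its total is zero. $\square$

**Theorem 1** *For every graph and all finite ranges, $\mathcal B_h$ is contractible. So is its subset with any given tables.*

Proof. Map a measure to its marginal on $X_1,\dots,X_{n-1}$ and its table for $X_n$. By Proposition 1(a), with $T=\{X_n\}$ and $C=U_n$, every pair consisting of a marginal that satisfies the shorter basis and an arbitrary table has a contractible preimage. The set of tables is contractible by Lemma 1 with no prescriptions. Lemma 2 and induction give the first claim. The second follows in the same way with the tables held fixed. $\square$

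In particular, the known two-variable measures that are not limits of positive products can all be deformed into positive products.

**Theorem 2** *If $\mathcal G$ is narrow, then $\mathcal S_h$ is contractible for all finite ranges. So is its subset with any given tables.*

Proof. List the ancestral sets $A_0=\emptyset,A_1,A_2,\dots$ by increasing size. Let $\mathcal M_j$ be the set of tuples of measures on $A_0,\dots,A_j$ that satisfy the cuts of these sets and are consistent under marginalization. Then $\mathcal M_0$ is a point, and the last $\mathcal M_j$ is homeomorphic to $\mathcal S_h$. We show that each projection $\mathcal M_j\to\mathcal M_{j-1}$ is a homotopy equivalence.

Let $A=A_j$ have maximal cliques $S\cup C$ and $T\cup C$, taking $T=A$ if there is only one. The sinks of $A$ are pairwise nonadjacent in the moral graph, so there are at most two. Every proper ancestral subset of $A$ omits a sink. Thus a new measure on $A$ need only satisfy the cut $(S,T,C)$ and have the right marginal when a sink is removed.

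Suppose there are two sinks, $V\in T$ and $W\in S$. The measure on $A\setminus V$ determines $O_c$, and the measure on $A\setminus W$ determines $Q_c$. Both fit, because they satisfy their own cuts and agree on $A\setminus\{V,W\}$. Proposition 1(b) and Lemma 2 apply.

Suppose there is one sink $V$. Together with its parents it forms the only maximal clique that contains it. So we may assume that $V\in T$ and that its parents are $(T\setminus V)\cup C$. The measure $P^V$ on $A\setminus V$ determines $O_c$. Add the remaining data in three steps:

1. the table of $V$;
2. for each $c$, a measure $Q_c$ that agrees with this table and whose marginal on $T\setminus V$ is that of $P^V$ given $c$;
3. a measure on $A$ that fits and has marginal $P^V$.

The choices form a contractible set at each step. This follows from Lemma 1 for the first step, from Proposition 1(a) for the partition $(\emptyset,\{V\},T\setminus V)$ for the second, and from Proposition 1(a) for $(S,T,C)$ for the third. The last choice determines the first two, so three applications of Lemma 2 complete this case.

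Each node is the only sink of exactly one ancestral set. To fix the tables, omit step 1 throughout. $\square$

### 4.2 Full independence

**Theorem 3** *For every graph and all finite ranges, $\mathcal B_f$ and $\mathcal S_f$ are path-connected.*

Proof. Let $P_1$ belong to one of these sets, with weights $w_1$. The basis gives $\circ(\omega)=\sum_i\circ(x_i|u_i)$. Let $q_i(x_i|u_i)$ be the probability of $x_i$ within its layer of the table, and put $w_0=\prod_iq_i$. For $0\le t\le1$, let $P_t$ have the layers of $P_1$ and the weights $w_0^{1-t}w_1^t$. Thus $P_0$ is the factorized measure of [5, Section 7.2].

Let $A$ be an initial segment of the variables in the case of $\mathcal B_f$, or any ancestral set in the case of $\mathcal S_f$. Fix a value $a$ of $A$. The chain rule, along an order of the graph that begins with $A$, shows that the states $\omega$ of the first layer that meets $\{a\}$ satisfy
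$$P_1(\omega|a)=\prod_{X_i\notin A}q_i(x_i|u_i).$$
On these states, both $w_0$ and $w_1$ are proportional to this product. Hence the marginal of $P_t$ on $A$ has weights $(w_0^A)^{1-t}(w_1^A)^t$, where $w_0^A=\prod_{X_i\in A}q_i$ and $w_1^A$ are the marginal weights of $P_0$ and $P_1$. Its finite log odds are therefore affine in $t$, and its infinite log odds are constant.

The statements to be checked are cuts of such sets $A$. The condition of Lemma 3 holds for $P_1$ by hypothesis. It holds for $P_0$ because no factor $q_i$ or term $\circ(x_i|u_i)$ involves both sides of a cut. So it holds for every $P_t$. The conditions on layer levels persist because the layers do not change.

Finally, $P_0$ is the limit as $\epsilon\to0$ of the positive Bayesian networks with tables proportional to $q_i(x_i|u_i)\,\epsilon^{\circ(x_i|u_i)}$. Positive Bayesian networks lie in $\mathcal S_f\subseteq\mathcal B_f$ and form a path-connected set. $\square$

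## 5 Disconnected sets of measures

We first describe a system of log odds that cannot move. We then place it in an arbitrary graph that is not narrow.

### 5.1 Grids

A *grid* consists of two finite directed graphs without loops, each with at least one edge, and a set of *active cells*. Parallel edges are allowed. The vertices of the first graph are *rows*, those of the second are *columns*, and a cell is a pair $(r,k)$ of a row and a column.

A row edge $e:r\to r'$ and a column $k$ form a *vertical segment* $(e,k)$ if $(r,k)$ and $(r',k)$ are active. *Horizontal segments* $(r,f)$ are defined likewise for column edges $f:k\to k'$. A pair $(e,f)$ is a *square* if its four corner cells are active.

**Definition 4** *A labelling $a$ of the segments by elements of $[-\infty,\infty]$ is* flat *if, for every square, the following list is balanced:*
$$a(e,k),\quad a(r',f),\quad -a(e,k'),\quad -a(r,f).\tag{2}$$

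**Example 2** Let $m$ be even. Take two copies of $\mathbb Z_m^2$ as rows and columns, with all cells active. From each vertex draw an edge of *type* $i$, for $i=1,2$, that adds one to coordinate $i$. Define
$$\bar a(e,k)=(-1)^{k_i}\infty\ \text{ for $e$ of type $i$},\qquad \bar a(r,f)=(-1)^{r_{3-j}}\infty\ \text{ for $f$ of type $j$}.$$

**Lemma 4** *The labelling $\bar a$ is flat. No other flat labelling has nonzero labels with the same signs.*

Proof. If $e$ and $f$ have different types, the two vertical terms of (2) have opposite signs and the two horizontal terms have equal signs. If the types are equal, the reverse holds. So $\bar a$ is flat, and in each square one term, which we call *odd*, has the sign opposite to the other three.

Every segment supplies the odd term of some square. For a vertical segment $(e,k)$, use the two column edges of the other type that leave and enter $k$. The horizontal terms have the same sign in both squares. The segment contributes $\bar a(e,k)$ to one square and $-\bar a(e,k)$ to the other, so it is odd in one of them. For a horizontal segment $(r,f)$, argue in the same way with the two row edges of the same type that leave and enter $r$.

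Now let $a$ be flat with the signs of $\bar a$, and let $\mu>0$ be the least absolute value of a label. Suppose $\mu$ is finite. Take a square whose odd term has absolute value $\mu$. Balance forces the other three terms to be finite, with absolute values that sum to $\mu$. Then $\mu\ge3\mu$, a contradiction. $\square$

### 5.2 From grids to networks

**Lemma 5** *Suppose the moral graph of an ancestral set $A$ has more than two maximal cliques. Then $A$ contains nodes $X,R,K,Z$ such that each of $\{X,Z\}$, $\{X,K\}$ and $\{R,Z\}$ is a pair of distinct nonadjacent nodes, while $R$ and $K$ are equal or adjacent.*

Proof. Suppose not. In the complement of the moral graph, the ends of every walk $R,Z,X,K$ of length three are then joined by an edge. By induction, the same holds for every walk of odd length. So every component of the complement that contains an edge is complete bipartite.

Let $V$ be a sink of $A$. Together with its neighbors it forms a clique of the moral graph. Hence every edge of the complement has an end that is joined to $V$ in the complement. So at most one component contains an edge, and the moral graph has at most two maximal cliques. $\square$

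**Proposition 2** *Suppose $\mathcal G$ is not narrow, and let $\mathcal F$ be the set of flat labellings of a grid. For suitable finite ranges there are a map $\alpha:\mathcal S_h\to\mathcal F$ and a subset $\mathcal S^*\subseteq\mathcal S_h$ such that:*

*(a) each label of $\alpha(P)$ is the log odds of two fixed states in a fixed marginal of $P$;*

*(b) $\alpha:\mathcal S^*\to\mathcal F$ is a surjective homotopy equivalence;*

*(c) all measures in $\mathcal S^*$ have the same tables.*

Proof. Take $A,X,R,K,Z$ from Lemma 5. Neither $X$ nor $Z$ equals $R$ or $K$.

*Ranges.* The values of $X$ are the pairs $(e,r)$, where $e$ is a row edge and $r$ is one of its ends. The values of $Z$ are the analogous pairs $(f,k)$. Define a set of nodes $Y$ as follows.

- If $R=K$, let $Y=\{R\}$, with the cells as its values.
- If $R$ and $K$ are adjacent in $\mathcal G$, let $Y=\{R,K\}$, where $R$ ranges over rows and $K$ over columns.
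- Otherwise $R$ and $K$ have a common child $N\in A$, which cannot be $X$ or $Z$. Let $Y=\{R,K,N\}$, with $R$ and $K$ as before and $N$ binary. Identify the cell $(r,k)$ with the value $(r,k,1)$.

All remaining nodes are binary. We call $X$, $Y$, $Z$ and each remaining node a *group*.

*The map.* Given $P\in\mathcal S_h$, take its marginal on $A$ and fix the remaining nodes of $A$ at reference values. For a vertical segment $(e,k)$ with $e:r\to r'$, let $a(e,k)$ be the log odds of
$$X=(e,r),\ Y=(r,k)\qquad\text{against}\qquad X=(e,r'),\ Y=(r',k),\tag{3}$$
with a common value of $Z$. These states differ only in $X$ and $R$. The rest of $A$ separates $Z$ from $\{X,R\}$, so by Lemma 3 the value of $Z$ does not matter. Define horizontal labels symmetrically; they do not depend on $X$.

For a square $(e,f)$, the list (2) consists of the log odds around the four states with $X=(e,r)$, $Y=(r,k)$ and $Z=(f,k)$, where $(r,k)$ runs over the corners. So $\alpha(P)=a$ is flat, and (a) holds.

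*The subset.* Assign scores to the values of each group, choosing all parameters linearly independent over the rationals. The scores are $\xi_e+\delta_r$ for $X=(e,r)$, $\xi_f+\delta_k$ for $Z=(f,k)$, and $-\delta_r-\delta_k$ for an active cell. Each inactive cell, and each value of a remaining node, has a parameter of its own. If $N$ is present, $(r,k,0)$ has score $\gamma_r+\gamma_k$, chosen to exceed the score of every cell.

The score of a state is the sum over the groups. Let $\mathcal S^*$ consist of the measures such that:

1. $\omega\gg\omega'$ whenever $\omega$ has the larger score;
2. the log odds of two states that agree on a group do not depend on the value of that group.

We check that $\mathcal S^*\subseteq\mathcal S_h$. By condition 2 and Lemma 3, any union of groups is h-independent of the union of the others. By weak union and decomposition, a cut $(S,T,C)$ therefore holds whenever $Y$ does not meet both $S$ and $T$.

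The only cuts left belong to ancestral sets that omit $N$, when $N$ is present. In an event defined by such a set, all states of largest score have $N=0$. On $\{N=0\}$ the score is a sum over single nodes and has no ties. There every node satisfies condition 2 separately, so these cuts hold as well.

*Preimages.* Two distinct states with equal scores have the same edges $e,f$ and the same values of the remaining nodes, and their values of $Y$ are active cells. Comparing the coefficients of the $\delta$'s shows that they differ by a vertical move (3), by a horizontal move, or by both.

Thus there are two kinds of classes of equal score. In the first, $X=(e,r)$, $Y=(r,k)$ and $Z=(f,k)$, where $(r,k)$ runs over the active corners of $(e,f)$. A class of the second kind has at most two states, which differ by a single move. Distinct tied states never agree on $Y$. They agree on $Z$ exactly for vertical moves, and on $X$ exactly for horizontal moves.

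Consequently, a member of $\mathcal S^*$ with labelling $a$ amounts to a choice, for each pair $(e,f)$ with an active corner, of a measure on its active corners that extends the labels of its sides. The same choice is used for all values of the remaining nodes. The sides contain a cycle only if $(e,f)$ is a square, and then that cycle is balanced when $a$ is flat. By Lemma 1, each flat labelling has a contractible preimage. Lemma 2 gives (b).

Finally, an event that fixes some nodes has a unique state of largest score, found by maximizing within each group. Changing the value of one fixed node changes this state in one group only, so the two states are not tied. Hence the scores determine all tables, which gives (c). $\square$

**Theorem 4** *Suppose $\mathcal G$ is not narrow. There are ranges with at most 16 values per variable, and finitely many pairs of events $(A_j,B_j)$, such that*
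$$\mathcal U=\{P\in\mathcal S_h:\ P(A_j|B_j)>1/2\text{ for all }j\}$$
*is nonempty, and every member of $\mathcal U$ has $P(A_j|B_j)=1$ for all $j$. The set $\mathcal U$ is open and closed in $\mathcal S_h$, and it contains no member of $\mathcal S_f$ and no limit of such members. In particular, $\mathcal S_h$ is disconnected. So is its subset with certain fixed tables.*

Proof. Apply Proposition 2 to Example 2 with $m=2$. There are four rows, four columns and eight edges of each kind, so no variable has more than 16 values. Let $\mathcal U$ be the set of measures whose labelling has the signs of $\bar a$. Each sign condition says that a conditional probability exceeds $1/2$. By Lemma 4, $\mathcal U=\alpha^{-1}(\bar a)$, so all these probabilities equal one. Thus $\mathcal U$ is open and closed.

Positive measures have finite labels and lie outside $\mathcal U$. By Theorem 3, so does all of $\mathcal S_f$, and hence its closure. Both $\bar a$ and the zero labelling are flat, so $\mathcal S^*$ meets both $\mathcal U$ and its complement. $\square$

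Theorems 2 and 4 show that $\mathcal S_h$ is connected for all finite ranges exactly when $\mathcal G$ is narrow. For three isolated nodes, Theorem 4 gives mutually h-independent variables whose null events survive every continuous revision that respects their independence.

The set $\mathcal S_h$ can be far more complicated than a union of contractible pieces.

**Theorem 5** *Suppose $\mathcal G$ is not narrow, and let $\Delta$ be a nonempty finite simplicial complex. For suitable finite ranges there are an open and closed set $\mathcal U\subseteq\mathcal S_h$, disjoint from $\mathcal S_f$, and continuous maps $\sigma:\Delta\to\mathcal U$ and $\rho:\mathcal U\to\Delta$ such that $\rho\circ\sigma$ is homotopic to the identity. All measures in the image of $\sigma$ have the same tables.*

In particular, each homology group of $\Delta$ is a direct summand of the corresponding group of $\mathcal S_h$, and of its subset with those tables. The proof is in Appendix A.

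## 6 Conclusion

For finite, logically independent variables and networks without deterministic nodes, we have shown:

- With an enhanced basis, the h-independent measures form a contractible set (Theorem 1).
- With full independence, every measure can be deformed into a positive one, whether the basis or all D-separations are imposed (Theorem 3).
- With all D-separations imposed as h-independences, the set is contractible for narrow graphs. For all other graphs it can be disconnected, and can carry the homology of any finite complex (Theorems 2, 4 and 5).

These results distinguish two concepts that behave alike in the graphoid analysis of [5]. Imposing D-separation on h-independence can leave some measures cut off from ordinary Bayesian networks, and the condition on layer levels excludes all of them.

It remains to find the smallest ranges for which $\mathcal S_h$ is disconnected, and to decide whether $\mathcal S_f$ is always contractible. The same questions can be asked for epistemic independence and for networks with logical constraints.

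## A Proof of Theorem 5

Let $J$ be the vertex set of $\Delta$. Let $D$ be the set of $x\in[-\infty,\infty]^J$ that satisfy the following *clauses*:

- $x_v=\infty$ for some $v\in J$;
- for each nonempty $I\subseteq J$ that is not a face of $\Delta$, $-x_v=\infty$ for some $v\in I$.

After identifying $[-\infty,\infty]$ with $[0,1]$, these are the vectors with maximum one whose support is a face. Dividing by the sum of the coordinates shows that $D$ is homeomorphic to $\Delta$.

*A grid for the clauses.* For each $v$, take two new rows and an edge $e_v$ between them. For each clause, form a path that traverses $e_v$ forwards for each term $x_v$, and backwards for each term $-x_v$. Join consecutive such edges through a new row, using two *joining edges*.

Take a column $0$ and one column for each clause, with an edge from $0$ to it. All cells in column $0$ are active. In the column of a clause, the active cells are those on its path. The squares then correspond exactly to the steps of the paths.

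Read vertical labels in the direction of the path, negating a label when its edge is traversed backwards. Write $x_v=a(e_v,0)$. For a given clause, let $y_r$ be the horizontal label in row $r$. We *pin* the following labels:

- all vertical labels in the column of the clause, to $\infty$;
- the labels of joining edges in column $0$, to $-\infty$;
- $y$ at the first row of the path to $\infty$, and at the last row to $-\infty$.

Consider a step from $r$ to $r'$ with label $\lambda$ in column $0$. The list around its square is $(\lambda,y_{r'},-\infty,-y_r)$, which is balanced iff
$$\lambda=\infty\quad\text{or}\quad y_{r'}=\infty\quad\text{or}\quad y_r=-\infty.$$
If no term of the clause equals $\infty$, the value $y=\infty$ propagates to the last row, which is impossible. Otherwise, the steps with $\lambda=\infty$ split the path into pieces. On the first piece $y=\infty$, and on the last $y=-\infty$. On any other piece, $y$ is an arbitrary vector of the form $(-\infty,\dots,-\infty,t,\infty,\dots,\infty)$, and these vectors form an arc.

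Thus the flat labellings that obey the pins project onto $D$, and each preimage is a product of arcs. By Lemma 2, the projection is a homotopy equivalence.

*Enforcing the pins.* For each pinned segment, take a new copy of Example 2 with $m=4$, whose graphs have no parallel edges. Choose a segment of the same kind in the copy on which $\bar a$ has the required value, and identify it with the pinned segment. This identifies two rows, their edge and one column, or two columns, their edge and one row. All other rows and columns of the copy are private to it. The active cells are those of the original grid and of the copies.

A private row or column has edges and active cells only in its own copy. The copies add no edge or active cell among the original rows and columns. Therefore every segment and every square of the enlarged grid belongs to the original grid or to one copy.

Let $\mathcal F'$ be the set of flat labellings of the enlarged grid that have the signs of $\bar a$ on every copy. By Lemma 4, they equal $\bar a$ on every copy. So $\mathcal F'$ is open and closed among the flat labellings, and it is homeomorphic to the set of flat labellings of the original grid that obey the pins.

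Apply Proposition 2 to the enlarged grid, and put $\mathcal U=\alpha^{-1}(\mathcal F')$. This set is open and closed and contains no positive measure, so it is disjoint from $\mathcal S_f$ by Theorem 3. Let $\rho$ be the composite $\mathcal U\to\mathcal F'\to D\to\Delta$. Its restriction to $\mathcal U\cap\mathcal S^*$ is a homotopy equivalence, and we take $\sigma$ to be a homotopy inverse. $\square$
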